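# A Sharp Converse to Fano's Inequality for Model Susceptibility to Membership Inference Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference attack tries to decide which of $N$ candidate records were used to train a model. Jha et al. (2020) showed that such attacks fail when the model has little mutual information with its training set, and proposed this information as a measure of susceptibility. We determine how much susceptibility a large mutual information forces. If one record is drawn from each of $n$ i.i.d. pairs, every learner that leaks $I$ bits about the selection admits an attack with advantage at least $(2^I-1)/(2^n-1)$. A linear hash attains this bound asymptotically. For independent or fixed-size sampling, suppose that $H$ bits of the selection remain hidden, with $1\ll H\ll N$. Then the least possible leakage about one record's membership is $2^{-(1+o(1))H}$. Some restriction on $H$ is necessary: under fair-coin sampling, a learner can leak $0.29N$ bits while every test of a record's membership has advantage exactly zero.

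## 1 Introduction

Models trained on private data can reveal which records they were trained on (Shokri et al. 2017). The best membership inference attack (MIA) is hard to find, so one would like a single quantity that predicts its success.

Jha et al. (2020) propose mutual information. Their extension of Fano's inequality shows that every attack is likely to make many errors when the training set has large conditional entropy $H$ given the model. They suggest that small $H$ should permit very successful attacks, and they leave the tightness of their bound open. A susceptibility metric needs this second direction as much as the first.

At first sight the second direction is false. Let the training set $D$ be a uniformly random subset of a pool $\mathcal D$, and release the unordered pair $\{D,\mathcal D\setminus D\}$. Only one bit stays hidden, yet each record is still a member with probability exactly $1/2$. This is the one-bit cipher of Schieler and Cuff (2014).

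That mechanism, however, must know the non-members, and a learner sees only its training set. We show that this difference restores a converse. Our contributions are the following.

- For paired pools we prove a converse with the optimal constant (Theorem 1 and Example 1).
- For independent and fixed-size sampling we prove a converse with the optimal exponent (Theorems 2 and 3). It also holds for black-box attackers who can query a few fresh records.
- For fair-coin sampling we show that no converse holds at all levels of leakage. The largest leakage compatible with zero advantage lies between $0.29N$ and $(1/2+o(1))N$ bits (Theorem 4).

## 2 Result Summary

**MIA Attacker Model:** Records $Z_1,Z_2,\dots$ are i.i.d., and the pool is $\mathcal D=(Z_1,\dots,Z_N)$. An independent vector $X\in\{0,1\}^N$ selects the training multiset $D=\{Z_i:X_i=1\}$. A *learner* is any randomized map from $D$ to a model $\mathcal N$. All spaces are standard Borel, and $\log$ has base 2.

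The attacker knows the learner and the record distribution and is computationally unbounded. Its view $V$ is of one of two kinds.

- The *model view* consists of the pool and a function $Y$ of the model, such as its weights or its whole input–output map.
- The *query view with $r$ references* consists of $Z_1,\dots,Z_{N+r}$ and outputs or activations $Y_i=\phi(\mathcal N,Z_i)$ on these records. The last $r$ records are known non-members.

For the model view we set $r=\infty$.

**Sampling Schemes:** In the *paired* scheme, $N=2n$ and one record from each of $n$ fixed pairs is selected by independent fair coins.

A scheme is *regular*, with parameters $\beta,\kappa>0$, if each index set $S$ is selected with a probability $\pi(|S|)$ depending only on its size, and
$$\Pr\big(|D|\notin[\beta N,(1-\beta)N]\big)\le 2^{-\kappa N}.$$
For large $N$, both independent sampling at rate $q$ and uniform sampling of $qN$ records are regular, for any fixed $\beta<\min(q,1-q)$. *Fair-coin* sampling is independent sampling at rate $1/2$. It is the case treated in the examples of Jha et al.

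**Susceptibility of a Model:** Put
$$I=\mathbb I(X;V),\qquad H=\mathbb H(X\mid V).$$
For distinct records, these are the quantities of Jha et al. averaged over the pool. As in their paper, $p_\alpha$ is the probability that a given attack makes more than $\alpha$ errors in predicting $X$.

The membership advantage (Yeom et al. 2018) and the per-record leakage are
$$\mathrm{adv}=\frac1N\sum_i \mathrm{TV}\big(P_{V\mid X_i=1},P_{V\mid X_i=0}\big),\qquad \iota=\frac1N\sum_i\mathbb I(X_i;V).$$
When each $X_i$ is a fair bit, the best attack has expected accuracy $(1+\mathrm{adv})/2$.

We always have $\iota\le\mathrm{adv}$. Indeed, the two conditional laws share a component of weight $1-\mathrm{TV}$, so $V$ can be simulated from a copy of $X_i$ that is erased with this probability.

**Key Observation:** In a paired pool, the two candidates of a pair make independent, identically distributed contributions to the likelihood, given the other pairs. As a result, no parity of membership bits is easier to predict than any one of its bits. In a regular scheme we use instead that the learner cannot tell which non-members lie outside the pool.

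**Converse to Fano's Inequality:** We prove
$$\mathrm{adv}\ge\frac{2^I-1}{2^n-1}\quad\text{(paired)},\qquad \mathrm{adv}\ge\iota\ge 2^{-(1+o(1))H}\quad\text{(regular, }1\ll H\ll N).$$
Under paired or fair-coin sampling, our bounds and examples show that mutual information guarantees a constant advantage exactly when $H=O(1)$. It guarantees an inverse-polynomial advantage exactly when $H=O(\log N)$.

## 3 Theoretical Lower Bounds on MIA Success

### 3.1 Fano's Inequality and Its Classical Converse

For $\alpha<N$, write $B_\alpha=\sum_{j\le\alpha}\binom Nj$. In our notation, the theorem of Jha et al. reads
$$p_\alpha\ge\frac{H-1-\log B_\alpha}{N-\log B_\alpha}.$$
In the other direction, let $\mu$ be the posterior law of $X$ given $V$. Jensen's inequality gives the classical bound
$$\mathbb E\sum_x\mu(x)^2=\mathbb E\,\mu(X)\ge 2^{-H}.\tag{1}$$
So all of $X$ can be guessed with probability at least $2^{-H}$. The one-bit cipher shows that this fact alone implies no advantage on any record once $H\ge1$.

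### 3.2 A Converse for Paired Pools

Let $U\in\{0,1\}^n$ record the choice in each pair. For $S\subseteq[n]$, put
$$\chi_S(u)=(-1)^{\sum_{i\in S}u_i},\qquad m_S=\mathbb E[\chi_S(U)\mid V],$$
and write $m_i=m_{\{i\}}$. Then $\mathrm{adv}=\frac1n\sum_i\mathbb E|m_i|$. We first show that the moments of $m_S$ decrease as $S$ grows, and then sum over $S$.

**Lemma 1.** *In the paired scheme with the model view, for $j\notin S$ and $s\in\{1,2\}$,*
$$\mathbb E|m_{S\cup\{j\}}|^s\le\mathbb E|m_S|^s.$$

*Proof.* We may assume that $Y$ takes finitely many values. The general case follows by refining finite partitions and applying martingale convergence.

Let $W(y\mid D)$ be the law of $Y$ given the training set, and condition on all pairs except the $j$th. For a record $z$ and choices $u$ in the other pairs, let $D(u,z)$ be the training set that uses $z$ from pair $j$. Fix $y$ and put
$$f(z)=2^{-n}\sum_u\chi_S(u)\,W(y\mid D(u,z)),\qquad g(z)=2^{-n}\sum_u W(y\mid D(u,z)).$$
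Let $(f,g)$ and $(f',g')$ be the values at the two records of pair $j$. They are i.i.d., and $|f|\le g$.

Given the pool, $Y=y$ has probability $g+g'$. On this event,
$$m_S=\frac{f+f'}{g+g'},\qquad m_{S\cup\{j\}}=\frac{f-f'}{g+g'}.$$
For $s=1$, the contribution of $y$ to $\mathbb E|m_S|^s-\mathbb E|m_{S\cup\{j\}}|^s$ is therefore
$$\mathbb E\big[|f+f'|-|f-f'|\big]=2\,\mathbb E\big[\operatorname{sgn}(ff')\min(|f|,|f'|)\big]=2\int_0^\infty\big(\mathbb E[\operatorname{sgn}(f)\mathbf 1_{|f|>t}]\big)^2dt.$$
For $s=2$, with $0/0=0$, it is
$$\mathbb E\,\frac{4ff'}{g+g'}=4\int_0^\infty\big(\mathbb E[fe^{-tg}]\big)^2dt.$$
Fubini's theorem applies because $4|ff'|/(g+g')\le g+g'$. Both contributions are nonnegative. Sum over $y$ and average over the other pairs. ∎

**Theorem 1.** *In the paired scheme with the model view, every learner satisfies*
$$\mathrm{adv}\ge\frac{2^I-1}{2^n-1},\qquad \iota\ge\frac1{2\ln2}\cdot\frac{2^I-1}{2^n-1}.$$
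*Moreover, every attack satisfies $1-p_0\le 2^{-n}+(1-2^{-n})\,\mathrm{adv}$.*

*Proof.* For nonempty $S$, Lemma 1 gives $\mathbb E|m_S|^s\le|S|^{-1}\sum_{i\in S}\mathbb E|m_i|^s$. When we sum over $S$, each index $i$ receives the same total weight. Hence
$$\sum_{S\ne\emptyset}\mathbb E|m_S|^s\le\frac{2^n-1}{n}\sum_i\mathbb E|m_i|^s.\tag{2}$$
By Parseval's identity and (1),
$$1+\sum_{S\ne\emptyset}\mathbb E\,m_S^2=2^n\,\mathbb E\sum_x\mu(x)^2\ge2^{n-H}=2^I.$$
Thus $\frac1n\sum_i\mathbb E\,m_i^2\ge(2^I-1)/(2^n-1)$. The first claim follows from $|m_i|\ge m_i^2$. The second follows from Pinsker's inequality, $\mathbb I(U_i;V)\ge\mathbb E\,m_i^2/(2\ln2)$.

Finally, Fourier inversion gives $1-p_0\le\mathbb E\max_x\mu(x)\le2^{-n}\sum_S\mathbb E|m_S|$. Apply (2) with $s=1$. ∎

**Example 1 (Theorem 1 with a linear hash).** Let the records be uniform on $\mathbb F_2^b$, where $1\le b<n$, and let the learner output the sum of its training records. Up to a known vector, the attacker sees $BU$, where $B$ is a known, uniformly random $b\times n$ matrix.

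The deficiency $b-\operatorname{rank}B$ is at most the number of nonzero $w$ with $wB=0$. Therefore
$$b-2^{b-n}\le I=\mathbb E\operatorname{rank}B\le b.$$
The bit $U_i$ is determined if the $i$th unit vector lies in the row space of $B$, and is uniform otherwise. A union bound gives $\mathrm{adv}\le(2^b-1)2^{-n}$.

So the first bound of Theorem 1 is attained within a factor $1+O(2^{-H})$. In particular, a model can leak 99% of the selection while its advantage is exponentially small. The same calculation applies to fair-coin sampling, with $n=N$ and $U=X$.

**Example 2 (Theorem 1 with occasional disclosure).** Let the records be atomless. Let the learner output $D$ with probability $\lambda$, and nothing otherwise. Then $\mathrm{adv}=\lambda$, and the best attack has $1-p_0=\lambda+(1-\lambda)2^{-n}$. The last bound of Theorem 1 is an equality.

### 3.3 A Converse for Regular Sampling Schemes

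From now on, $c$ and $C$ denote positive constants that depend only on $\beta,\kappa$ and may change from line to line. We prove three lemmas and then combine them.

For $a\in[-1,1]^L$, let $\sigma_j(a)$ be the average of $\prod_{i\in T}a_i$ over the $j$-element sets $T\subseteq[L]$.

**Lemma 2.** *Let $d$ be even, $2\le d\le L$, and let $t=L^{-1}\sum_i a_i$. Then*
$$|\sigma_d(a)|\le5^d\max\{t^d,(d/L)^{d/2}\},\qquad \sigma_d(a)\ge(t/2)^d-11^d(d/L)^{d/2}.$$

*Proof.* Put $\theta=\max(|t|,\sqrt{d/L})$. On the complex circle $|z|=d/(L\theta)$,
$$\prod_i|1+za_i|\le\exp\big(|z|L|t|+|z|^2L/2\big)\le e^{3d/2}.$$
Cauchy's estimate gives $\binom Ld|\sigma_d|\le e^{3d/2}(L\theta/d)^d$. Since $\binom Ld\ge(L/d)^d$ and $e^{3/2}<5$, the first bound follows.

For the second bound, suppose first that $a\in\{\pm1\}^L$. As $d$ is even, we may take $t\ge0$. If $t<2\sqrt{d/L}$, then $\sigma_d\ge-10^d(d/L)^{d/2}$ by the first bound, and $(t/2)^d\le(d/L)^{d/2}$. This suffices.

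Otherwise use the Krawtchouk recurrence
$$(L-j)\sigma_{j+1}=Lt\,\sigma_j-j\sigma_{j-1},\qquad\sigma_0=1,\quad\sigma_1=t.$$
If $1\le j<d$ and $\sigma_j\ge(t/2)\sigma_{j-1}>0$, the right side is at least $(Lt-2j/t)\sigma_j\ge(Lt/2)\sigma_j$. By induction, $\sigma_d\ge(t/2)^d$.

For general $a$, replace its entries by independent signs with means $a_i$. Take expectations, using that $\sigma_d$ is multilinear and $t\mapsto t^d$ is convex. ∎

Fix an even $d$ with $2\le d\le\min(r,N)$, and put
$$M=N+d,\qquad\delta=(d/N)^{d/2},\qquad\tau=2^{-\kappa N}.$$
We have $\tau\le C^d\delta$, because $x2^{-2\kappa x}$ is bounded for $x=N/d$. Call a set *typical* if its size lies in $[\beta N,(1-\beta)N]$. Regularity implies that $q=\Pr(X_1=1)$ lies in $[c,1-c]$.

In the model view, append $d$ fresh records to $V$. This changes none of our quantities, and both views now contain $Z_1,\dots,Z_M$. Let $\Lambda_S$ be the law of $V$ when the learner is trained on the records indexed by $S\subseteq[M]$.

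Consider the following *auxiliary experiment*:

1. Choose a uniformly random $d$-set $T\subseteq[M]$.
2. Select $S\subseteq[M]\setminus T$ by the sampling scheme.
3. Draw $V\sim\Lambda_S$.

Given $T$, this is the real experiment up to a relabelling of positions. The real experiment itself has $T=[M]\setminus[N]$.

Given $(S,V)$, the set $T$ is uniform among the $d$-subsets of $S^c=[M]\setminus S$. The probability of $S$ is $\pi(|S|)w(S)$, where
$$w(S)=\frac{\binom{M-|S|}d}{\binom Md}=\prod_{j=0}^{d-1}\Big(1-\frac{|S|}{M-j}\Big)\ge\begin{cases}\beta^d&\text{if $S$ is typical,}\\ M^{-d}&\text{if }|S|\le N.\end{cases}\tag{3}$$

Let $\mathsf P$ be the joint law of $(T,V)$, and let $\mathsf Q$ be the product of its marginals. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 3.** $\mathrm{TV}(\mathsf P,\mathsf Q)\le2d\cdot\mathrm{adv}$ *and* $h^2(\mathsf P,\mathsf Q)\le Cd^2\iota$.

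*Proof.* Let $\Lambda^T$ be the law of $V$ given $T$. For $i\notin T$, further conditioning on $i\notin S$ gives the law
$$\Gamma=\frac1{1-q}\sum_{S\cap(T\cup\{i\})=\emptyset}\pi(|S|)\Lambda_S,$$
which depends only on $T\cup\{i\}$. By symmetry, all pool positions have the same advantage and the same leakage. Hence
$$\mathrm{TV}(\Gamma,\Lambda^T)=q\cdot\mathrm{adv},\qquad h^2(\Gamma,\Lambda^T)\le \mathrm{KL}(\Gamma\,\|\,\Lambda^T)\le\frac{\iota}{1-q}.$$
Two $d$-sets that differ by one swap share such a $\Gamma$, and any two $d$-sets are joined by at most $d$ swaps. The triangle inequality gives, for all $T,T'$,
$$\mathrm{TV}(\Lambda^T,\Lambda^{T'})\le2d\cdot\mathrm{adv},\qquad h^2(\Lambda^T,\Lambda^{T'})\le\frac{4d^2\iota}{1-q}.$$
Average over $T'$ using convexity, and then over $T$. ∎

**Lemma 4.** *In the auxiliary experiment, generate from $V$ and fresh randomness a vector $a\in[-1,1]^M$ with $\sum_i a_i=0$. Put*
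$$\rho=\frac1M\sum_{i\in S}a_i,\qquad G(t,v)=\mathbb E\Big[\prod_{i\in t}a_i\Bigm|V=v\Big]\quad(|t|=d).$$
*Then $2^{-d}\,\mathbb E\rho^d\le\mathbb E_{\mathsf P}G-\mathbb E_{\mathsf Q}G+C^d\delta$.*

*Proof.* Since $a$ has mean zero, Lemma 2 gives $\mathbb E_{\mathsf Q}G=\mathbb E\,\sigma_d(a)\le5^d\delta$.

Given $(S,V,a)$, the set $T$ is uniform in $S^c$. So $\mathbb E_{\mathsf P}G=\mathbb E\,\sigma_d(a|_{S^c})$. The mean of $a|_{S^c}$ is $-M\rho/|S^c|$, which is at least $|\rho|$ in absolute value.

For typical $S$ we have $|S^c|\ge\beta N$, and Lemma 2 gives $\sigma_d(a|_{S^c})\ge(\rho/2)^d-C^d\delta$. For other $S$ we have $\sigma_d(a|_{S^c})\ge(\rho/2)^d-2$. This case has probability at most $\tau\le C^d\delta$. ∎

**Theorem 2.** *Consider any learner, any regular scheme and either view. Let $d$ be even with $2\le d\le\min(r,N)$. Then*
$$2^{-H}\le C^d\big(\iota+(d/N)^{d/2}\big).\tag{4}$$
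*For $0<\gamma\le\beta$ and $\alpha\le(\beta-\gamma)N$, every attack satisfies*
$$1-p_\alpha\le(C/\gamma)^d\big(\mathrm{adv}+(d/N)^{d/2}\big).\tag{5}$$
*Consequently, if $H\le k$, $1\le k\le cN$ and $r\ge2+8k/\log(N/k)$, then*
$$\mathrm{adv}\ge\iota\ge c\,2^{-k-Ck/\log(N/k)}.\tag{6}$$

*Proof of (4).* In the auxiliary experiment, let $S'$ be a fresh sample from the posterior of $S$ given $V$. Put
$$a_i=\mathbf 1_{i\in S'}-|S'|/M,\qquad b_i=\mathbf 1_{i\in S}-|S|/M.$$
Define $\rho$ and $G$ from $a$ as in Lemma 4, and let $R=\mathbb E\rho^d$.

We first bound $R$ from above. The vectors $a$ and $b$ are i.i.d. given $V$, and the vector $(a_ib_i)_i$ has mean $\rho$. By Lemma 2,
$$\mathbb E_{\mathsf Q}G^2=\mathbb E\,\sigma_d\big((a_ib_i)_i\big)\le5^d(R+\delta).$$
Write $h=h(\mathsf P,\mathsf Q)$, and expand
$$d\mathsf P-d\mathsf Q=(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2+2\sqrt{d\mathsf Q}\,(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q}).$$
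Since $|G|\le1$, the Cauchy–Schwarz and AM–GM inequalities give
$$\mathbb E_{\mathsf P}G-\mathbb E_{\mathsf Q}G\le h^2+2h\sqrt{5^d(R+\delta)}\le(1+2\cdot10^d)h^2+2^{-d-1}(R+\delta).$$
Insert this into Lemma 4, move $2^{-d-1}R$ to the left, and apply Lemma 3. We obtain
$$R\le C^d(\iota+\delta).\tag{7}$$

We next bound $R$ from below. Since $T\to S\to V$ is a Markov chain, (3) gives
$$\mathbb I(S;T\mid V)\le\mathbb I(S;T)=\mathbb E\log\frac1{w(S)}\le d\log\frac1\beta+\tau d\log M\le Cd.$$
Also $\mathbb H(S\mid V,T)=H$, so $\mathbb H(S\mid V)\le H+Cd$. By (1), $\Pr(S=S')\ge2^{-H-Cd}$.

If $S=S'$ is typical, then $\rho=|S||S^c|/M^2\ge\beta^2/4$. As $d$ is even,
$$R\ge(\beta^2/4)^d\,(2^{-H-Cd}-\tau).$$
Together with (7), this proves (4).

*Proof of (5).* Run the attack on $V$ in the auxiliary experiment. Let $A$ be the set that it declares to be members, and take $a_i=\mathbf 1_{i\in A}-|A|/M$. Summing $a$ over $S$ and over $S^c$ gives two expressions for $M\rho$:
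$$M\rho=\Big(1-\frac{|A|}M\Big)|S|-|S\setminus A|=\frac{|A|}M\,|S^c|-|A\setminus S|.$$
Suppose that $S$ is typical and $|S\triangle A|\le\alpha$. Adding the two expressions gives $2M\rho\ge\beta N-\alpha\ge\gamma N$, so $\rho\ge\gamma/4$.

This event has probability at least $1-p_\alpha-\tau$ in the real experiment. By (3), it has probability at least $\beta^d(1-p_\alpha-\tau)$ in the auxiliary one. Lemmas 3 and 4 now give
$$(\beta\gamma/8)^d\,(1-p_\alpha-\tau)\le4d\cdot\mathrm{adv}+C^d\delta,$$
which implies (5).

*Proof of (6).* Let $C_0$ be the constant in (4), and let $d$ be the least even integer with $d\ge8k/\log(N/k)$. If $k/N$ is small enough, then $d\le3k\le N$ and $C_0^2d/N\le\sqrt{k/N}$. Hence
$$C_0^d\,(d/N)^{d/2}\le(k/N)^{d/4}\le2^{-2k}\le2^{-k-1}.$$
So (4) gives $\iota\ge2^{-k-1}C_0^{-d}$. ∎

**Example 3 (Theorem 2 with few references).** With two references, (4) gives $\mathrm{adv}\ge c\,2^{-H}-2/N$. With none, there is no such bound. Take fair-coin sampling and atomless records. Let the model choose a secret fair bit, output it on training records, and output its complement on all other inputs. The query view with $r=0$ then has $H=1$ and $\mathrm{adv}=0$.

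## 4 Related Work

### 4.1 Membership Inference Attacks

Fano's inequality with a distance threshold appears in Duchi and Wainwright (2013). Haghifam et al. (2020), Jha et al. (2020), and Xiao and Devadas (2023) use mutual information to bound the success of attacks from above.

Classical reverse Fano inequalities (Feder and Merhav 1994) concern guessing the whole unknown. For a single fair membership bit, the only general lower bound in terms of $H$ that we know of comes from $\mathbb H(X_i\mid V)\le H$. It is empty for $H\ge1$.

Balle, Cherubin, and Hayes (2022) relate reconstruction to membership inference for attackers who know all other training records. Our attacker knows no pool record's membership. Levi and Dagan (2026) turn accurate membership tests into reconstruction attacks, whereas (5) passes from recovery of the selection to membership tests.

### 4.2 Privacy Preserving Disclosure

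Schieler and Cuff (2014) show that very short keys can keep an eavesdropper's distortion maximal. Rassouli, Rosas, and Gündüz (2019) construct releases that carry almost all the information in a data set and are independent of each entry. Applied to $X$, these mechanisms need the whole pool. Theorems 1, 2 and 4 quantify how much of this effect is available to a learner.

### 4.3 Generalization and Memorization

In the paired scheme, $I$ is the conditional mutual information of Steinke and Zakynthinou (2020). The inequality $\iota\le I/n$ is standard in that literature (see Haghifam et al. 2020), and Theorem 1 supplies a reverse inequality. Attias et al. (2024) prove both large information and successful tracing for accurate learners on particular convex problems. Our bounds assume nothing about the task or the accuracy.

Several of our ingredients are known. The inequality $\mathbb E|f+f'|\ge\mathbb E|f-f'|$ for i.i.d. variables is classical (see Buja et al. 1994). Upper bounds like the one in Lemma 2 appear in Gopalan and Yehudayoff (2014). Theorem 2 adapts the idea behind Rao's (1947) bound, that a distribution with uniform low-order marginals cannot have heavy atoms. The overlap of two posterior samples is a standard tool from spin glass theory, and Theorem 3 uses the usual second-moment calculation for random codes.

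## 5 Constructive Results

Example 1 shows that the exponent in (6) is optimal for fair-coin sampling. For the leakage $\iota$, it is optimal in every regular scheme. This section uses the model view.

**Theorem 3.** *For every regular scheme and every $k\ge0$, some record distribution and learner have $H\le k+2$ and $\iota\le C2^{-k}$.*

*Proof.* Let the records be uniform on a large finite set $\Omega$, and put $\theta_j=\min(1,2^k\pi(j))$. The learner forms a random family that contains each subset of $\Omega$ of size $j\le N$ independently with probability $\theta_j$. It inserts the set of its training records and outputs the resulting family $Y$.

Fix a pool of distinct records, and let $\mathbb E_0$ refer to the law of the family before insertion. When $S$ is selected, the likelihood ratio of $Y$ against this law is
$$\ell_S=\mathbf 1\big[\{Z_i:i\in S\}\in Y\big]\big/\theta_{|S|}.$$
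Under $\mathbb E_0$ the $\ell_S$ are independent with mean 1, and $\pi(|S|)\ell_S$ has variance at most $2^{-k}\pi(|S|)$. Summing over sets of positive probability, put
$$F=\sum_S\pi(|S|)\ell_S,\qquad\Delta=\sum_S\pi(|S|)\ell_S\,(\mathbf 1_{1\in S}-q).$$
These have means 1 and 0 and variances at most $2^{-k}$, and $|\Delta|\le F$.

The true law of $Y$ has density $F$, and the true $S$ has posterior mass at least $2^{-k}/F$. By Jensen's inequality, the conditional entropy for this pool is at most
$$k+\mathbb E_0[F\log F]\le k+\log\mathbb E_0F^2\le k+1.$$

The posterior probability of $X_1=1$ is $q+\Delta/F$. Bounding relative entropy by $\chi^2$, the leakage for this pool is at most $\mathbb E_0[\Delta^2/F]/(q(1-q)\ln2)$. By Chebyshev's inequality,
$$\mathbb E_0[\Delta^2/F]\le2\,\mathbb E_0\Delta^2+\tfrac12\Pr\nolimits_0(F<\tfrac12)\le4\cdot2^{-k}.$$
Pools with repeats have probability at most $N^2/|\Omega|$, so they contribute arbitrarily little when $\Omega$ is large. ∎

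Thus the least leakage among learners with $H\le k$ is $2^{-(1+o(1))k}$ for $1\ll k\ll N$. For $k=O(\log N)$ it is $\Theta(2^{-k})$.

### 5.1 Range of Applicability of the Lower Bound

In a paired pool, any positive $I$ forces a positive advantage. One might expect the restriction $k\le cN$ in (6) to be removable as well. It is not, because a learner can use exponentially rare training sets to cancel the bias created by typical ones.

**Theorem 4.** *Consider fair-coin sampling.*

1. *Some record distribution and learner have $\mathrm{adv}=0$ and $I\ge\big(\tfrac12\log\tfrac32-o(1)\big)N$, where $\tfrac12\log\tfrac32>0.292$.*
2. *Every learner with $\mathrm{adv}=0$ has $I\le(N+\sqrt N)/2$.*

*Proof of part 1.* Let $N$ be large and let the records be uniform on $\Omega=[N^3]$. Put
$$J=\{j:|j-N/2|\le N^{2/3}\},\qquad m=\lfloor2N/3\rfloor,\qquad K=\big\lfloor(3/2)^{N/2}\,2^{-N^{3/4}}\big\rfloor.$$
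Let $g$ be a map from subsets of $\Omega$ to $[K]$, to be chosen below. For a multiset $E$ and $y\in[K]$, put $\psi_y(E)=K\mathbf 1_{g(E)=y}-1$ if $E$ has no repeats, and $\psi_y(E)=0$ otherwise.

For $j\in J$, write $s=m-j$ and set
$$\lambda(j,j)=1,\qquad\lambda(j,m)=-\frac{s+1}{\binom{N-j}s},\qquad\lambda(j,m+1)=\frac{s}{\binom{N-j}{s+1}}.$$
All other values of $\lambda$ are zero. The learner outputs $y$ with probability
$$W(y\mid D)=\frac1K\Big(1+\sum_{E\subseteq D}\lambda(|E|,|D|)\,\psi_y(E)\Big),\tag{8}$$
where the sum runs over all $2^{|D|}$ choices of positions in $D$. These numbers sum to 1, because $\sum_y\psi_y=0$.

*Nonnegativity.* If $|D|\in J$ and $D$ has no repeats, (8) is the point mass at $g(D)$. In every other case with $|D|\notin\{m,m+1\}$, it is uniform.

Now let $|D|\in\{m,m+1\}$, with multiplicities $\nu_z$, and fix $j\in J$ and $y$. The sum of $\psi_y(E)$ over choices of $j$ positions is
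$$\Phi=\sum_Ew_E\,\psi_y(E),\qquad w_E=\prod_{z\in E}\nu_z,$$
where $E$ now ranges over the $j$-subsets of the support of $D$. For integers $\nu\ge1$ we have $\nu\le2^{\nu-1}$ and $1+3\nu^2\le4^\nu$. Hence
$$w_E\le2^{|D|-j},\qquad\sum_Ew_E^2\le3^{-j}\prod_z(1+3\nu_z^2)\le3^{-j}4^{|D|}.$$

Choose $g$ uniformly at random. The $\psi_y(E)$ are independent with mean zero, and their absolute values and variances are at most $K$. By Bernstein's inequality, with probability at least $1-2e^{-N^2}$,
$$|\Phi|\le2N\sqrt{K3^{-j}4^{|D|}}+N^2K2^{|D|-j}.\tag{9}$$
There are $e^{O(N\log N)}$ triples $(D,j,y)$, so we can fix one $g$ that satisfies (9) for all of them.

Put $B=3^{N/2}2^{-N/3}>2^{0.45N}$. Stirling's formula gives $|\lambda(j,|D|)|\le2^{O(N^{2/3})}/B$. The first term of (9) is at most $2^{5N/12+O(N^{2/3})}$. The second is at most $B\,2^{-N^{3/4}+O(N^{2/3})}$. Summing over $j\in J$, the sum in (8) is $o(1)$ uniformly. Thus $W\ge0$.

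*Zero advantage.* Fix any pool and an index set $S\subseteq[N]$ of size $j\in J$. Give each $S'$ with $S\subseteq S'\subseteq[N]$ the weight $\lambda(j,|S'|)$. The total weight is
$$1-(s+1)+s=0.$$
The total weight of the sets $S'$ containing a given index $i$ is also zero. For $i\in S$ this is the preceding identity. For $i\notin S$ it is
$$-(s+1)\frac s{N-j}+s\,\frac{s+1}{N-j}=0.$$
So all the $\psi_y$ terms cancel when (8) is summed over all selections, or over those containing $i$. It follows that
$$\Pr(Y=y\mid\mathcal D)=\frac1K,\qquad\Pr(Y=y,\,X_i=1\mid\mathcal D)=\frac1{2K}.$$
Hence $\mathrm{adv}=0$.

*Information.* Given the pool, $Y$ is uniform on $[K]$. With probability $1-o(1)$, the training set has no repeats and its size lies in $J$, and then $Y=g(D)$. Therefore $I=(1-o(1))\log K$.

*Proof of part 2.* Suppose first that the record distribution has finite support. Since $\mathrm{adv}=0$, the law of $Y$ given the pool is unchanged by conditioning on $X_i=0$. So it does not depend on $Z_i$. This holds for every $i$, and hence $Y$ has the same law $W_0$ for all pools.

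Given a training multiset $D$ of size $j$, form a pool from $D$, second copies of $\min(j,N-j)$ of its records, and arbitrary further records. At least $2^{\min(j,N-j)}$ selections from this pool produce $D$. Thus $W(\cdot\mid D)\le2^{\max(j,N-j)}W_0$, and
$$I\le\mathbb I(D;Y)\le\mathbb E\max(|D|,N-|D|)\le(N+\sqrt N)/2.$$

For a general distribution, replace each record by its cell in a finite partition. The law of $Y$ given the quantized training set defines a learner that still has zero advantage. Apply the bound to this learner and refine the partition. ∎

## 6 Conclusions and Future Work

Large mutual information does force membership inference, because a learner does not see the records it was not trained on. However, the guaranteed advantage roughly halves with each bit that stays hidden, and a linear hash shows that this rate cannot be improved. Jha et al. report strong empirical correlations between mutual information and attack success. Any general explanation of them must use further properties of the training procedure.

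Three questions remain open. We do not know whether the term $k/\log(N/k)$ in (6) is needed. For regular schemes other than fair-coin sampling, we have proved the exponent optimal for $\iota$ but not for $\mathrm{adv}$. Finally, the constants in the two parts of Theorem 4 do not match.

## Ethical and Broader Impact

The attacks considered here are information-theoretic, and we do not claim that they are efficient. Our extremal learners demonstrate limits and are not proposed as defenses. Their protection can disappear when the attacker already knows the membership of other records. Small mutual information remains a valid certificate of safety, but models should not be ranked by mutual information alone.
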